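# Existence of admissible kernels for RKHS embedding of multimodal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A reproducing kernel is admissible for a location–scale family if the distance between the embeddings of two members increases with the shift between them and decreases with their common scale. Chen, Hotz and Zhang introduced this requirement and left open the case of distributions with several modes. Under a mild regularity assumption, we determine exactly which distributions have an admissible translation-invariant kernel. A radial one exists if and only if the logarithmic potential of the symmetrized distribution has positive radial derivative, and a Linnik kernel can then be used. For smooth, rapidly decreasing densities, Riesz potentials determine how fast the kernel may decay. For an equal mixture of two standard Gaussians in dimension $d\ge4$, every integrable radial kernel fails at separation $6$, whereas Linnik kernels remain admissible up to the sharp threshold $(8+o(1))\sqrt d$. We also treat log-concave distributions and unbounded kernels.

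**Keywords** Admissible kernels · RKHS embedding · Multimodal distributions · Logarithmic potential · Gaussian mixtures

## 1 Introduction

Embedding probability measures into a reproducing kernel Hilbert space (RKHS) is a standard tool in testing and estimation (Gretton et al. 2012; Briol et al. 2019). A reproducing kernel $K$ on $\mathbb R^d$ gives the distance
$$\gamma_K^2(\mathbb P_1,\mathbb P_2)=\iint K(x,y)\,d(\mathbb P_1-\mathbb P_2)(x)\,d(\mathbb P_1-\mathbb P_2)(y).$$
The translation-invariant kernels for which $\gamma_K$ is a metric are known (Sriperumbudur et al. 2010), but this property does little to narrow the choice of $K$. Chen, Hotz and Zhang (2021) proposed a further requirement. Let $X$ have distribution $\mathbb Q$, and let $\mathbb P_{\mu,\sigma}$ be the distribution of $\mu+\sigma X$.

**Definition 1.1** The kernel $K$ is *admissible* for $\mathbb Q$ if, for all $\mu$ and all $h\neq0$,

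**(A1)** $\gamma_K(\mathbb P_{\mu,\sigma},\mathbb P_{\mu+th,\sigma})$ is strictly increasing in $t>0$, for every $\sigma>0$;

**(A2)** $\gamma_K(\mathbb P_{\mu,\sigma},\mathbb P_{\mu+h,\sigma})$ is strictly decreasing in $\sigma>0$.

The original (A1) is phrased through the length of the shift. We read it along rays, which is equivalent whenever the distance does not depend on the direction of the shift.

Throughout, $|\cdot|$ is the Euclidean norm and $Z=X-X'$, where $X'$ is an independent copy of $X$.

Chen et al. (2021) give a sufficient condition in which the kernel and the density of $Z$ are radially decreasing, and they treat anisotropic Gaussians by direct computation. They also exhibit a failure for the Bernoulli distribution. They suggest that admissibility may be useful only for unimodal distributions, and pose the multimodal case as a question. Condition (A1) also matters in minimum distance estimation, because it excludes spurious local minima in the location parameter at every scale. Alon et al. (2021) prove results of this kind for the Gaussian kernel and three specific Gaussian models. We know of no earlier criterion for the existence of an admissible kernel.

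Our results are as follows.

1. The main result, Theorem 2.5, characterizes the regular distributions that have an admissible translation-invariant kernel. For radial kernels the criterion is
$$h\cdot\nabla_h\,\mathbb E\log|Z+h|>0\quad\text{for all }h\ne0. \tag{1}$$
If any radial kernel is admissible, then so is $1/(1+|x-y|^\beta)$ for all small $\beta$.
2. Theorem 3.1 determines the possible rates of decay of an admissible radial kernel.
3. Theorem 4.1 applies these criteria to Gaussian mixtures. Heavy-tailed kernels tolerate a separation larger by a factor of order $\sqrt d$ than the usual kernels do.
4. Section 5 shows that every mixture of Gaussian kernels is admissible for every log-concave density. It also identifies the unbounded radial kernels that work for all compactly supported distributions at once.

The logarithmic energy was used as a test statistic by Aslan and Zech (2005). It appears here because averaging any bounded radial kernel over all bandwidths produces it. Conversely, a kernel spread almost evenly over many bandwidths imitates it at every scale.

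## 2 Existence of admissible kernels

In Sects. 2–4, a *kernel* is a continuous, real, translation-invariant reproducing kernel. By Bochner's theorem,
$$K(x,y)=\psi(x-y),\qquad \psi(x)=\int\cos(x\cdot\xi)\,d\rho(\xi),$$
for a finite symmetric measure $\rho$. Let $\varphi=|\hat{\mathbb Q}|^2$ be the characteristic function of $Z$. Expanding the square gives
$$D(h,\sigma):=\tfrac12\gamma_K^2(\mathbb P_{\mu,\sigma},\mathbb P_{\mu+h,\sigma})=\mathbb E\psi(\sigma Z)-\mathbb E\psi(\sigma Z+h)=\int(1-\cos h\cdot\xi)\,\varphi(\sigma\xi)\,d\rho(\xi). \tag{2}$$

**Definition 2.1** The distribution $\mathbb Q$ is *regular* if $\mathbb E|X|^2<\infty$ and $|\hat{\mathbb Q}(\xi)|\le C(1+|\xi|)^{-1-\delta}$ for some $C$ and some $\delta\in(0,1)$.

Regularity does not restrict the number or position of the modes. Any distribution of finite variance becomes regular after adding arbitrarily small Gaussian noise. We assume in this section that $\mathbb Q$ is regular.

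For $\theta$ in the unit sphere $S$, put $\varphi_\theta(r)=\varphi(r\theta)$. Uniformly in $\theta$,
$$\varphi_\theta(r)\le C(1+r)^{-2-2\delta},\qquad |\varphi_\theta'(r)|+|\varphi_\theta''(r)|\le C(1+r)^{-1-\delta}. \tag{3}$$
Indeed, $u(r)=\hat{\mathbb Q}(r\theta)$ has bounded first and second derivatives. Taylor's formula with step $(1+r)^{-(1+\delta)/2}$ gives $|u'(r)|^2\le C(1+r)^{-1-\delta}$, and $\varphi_\theta=|u|^2$.

Write $\ell(t)=\min(1,t^2)$ and
$$F(\theta,t)=t\int_0^\infty\sin(rt)\,\varphi_\theta(r)\,dr=-\int_0^\infty(1-\cos rt)\,\varphi_\theta'(r)\,dr. \tag{4}$$
For a symmetric probability measure $\omega$ on $S$, define
$$L_\omega(h)=\int_S\mathbb E\log|\theta\cdot(Z+h)|\,d\omega(\theta),\qquad \Lambda_\omega(h)=h\cdot\nabla L_\omega(h).$$
For the uniform measure $\omega_0$, the function $L_{\omega_0}(h)$ equals $\mathbb E\log|Z+h|$ plus a constant. We call $\omega$ *proper* if it has a density with respect to $\omega_0$ that is bounded above and away from zero.

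**Lemma 2.2** *The function $L_\omega$ is $C^2$, and*
$$L_\omega(h)-L_\omega(0)=\int_S\int_0^\infty(1-\cos r\theta\cdot h)\,\varphi_\theta(r)\frac{dr}r\,d\omega,\qquad \Lambda_\omega(h)=\int_SF(\theta,\theta\cdot h)\,d\omega. \tag{5}$$
*Moreover, uniformly in $\theta$:*

(i) *$|F(\theta,t)|\le C\ell(t)$, $F(\theta,t)\ge ct^2$ for small $|t|$ with $c>0$, and $F(\theta,t)\to1$ as $|t|\to\infty$;*

(ii) *$\sup_{t\ne0}|F(\theta,t)-F(\theta',t)|/\ell(t)\to0$ as $|\theta-\theta'|\to0$.*

*Proof* The variable $Y=\theta\cdot Z$ is symmetric, and its variance and density are bounded uniformly in $\theta$. Take expectations in
$$\frac12\log\frac{\varepsilon^2+(Y+t)^2}{\varepsilon^2+Y^2}=\int_0^\infty e^{-\varepsilon r}\big(\cos rY-\cos r(Y+t)\big)\frac{dr}r$$
and let $\varepsilon\to0$. This gives the first formula in (5). By (3), we may differentiate it twice, and the second formula follows.

The two expressions in (4) give $|F|\le C\ell$. They also give $F/t^2\to\int r\varphi_\theta\,dr$ uniformly as $t\to0$, and $F=1-t^{-1}\int\sin(rt)\varphi_\theta''\,dr$. This proves (i). The supremum in (ii) is at most
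$$\int_0^\infty\big(r|\varphi_\theta-\varphi_{\theta'}|+2|\varphi'_\theta-\varphi'_{\theta'}|\big)dr,$$
which tends to zero uniformly by (3) and the compactness of $S$. □

The next lemma combines (A1) and (A2) into a lower bound for a derivative.

**Lemma 2.3** *Let $K$ be admissible and $s\ge0$. Suppose that $I_s(h)=\int_0^\infty D(\sigma h,\sigma)\,\sigma^{s-1}d\sigma$ is finite and differentiable. Then $h\cdot\nabla I_s(h)>0$ for $h\neq0$. For $s=0$,*
$$h\cdot\nabla I_0(h)\ge D(h,1).$$

*Proof* Put $g(\sigma)=D(\sigma h,\sigma)$ and let $\lambda>1$. The difference $D(\lambda\sigma h,\sigma)-g(\sigma)$ is nonnegative by (A1), and is at least $g(\lambda\sigma)-g(\sigma)$ by (A2). Hence, for $0<\eta<1$,
$$I_s(\lambda h)-I_s(h)\ge\eta^s\int_\eta^1\big(g(\lambda\sigma)-g(\sigma)\big)\frac{d\sigma}\sigma=\eta^s\Big(\int_1^\lambda-\int_\eta^{\lambda\eta}\Big)g(\sigma)\frac{d\sigma}\sigma.$$
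Dividing by $\log\lambda$ and letting $\lambda\to1$ gives $h\cdot\nabla I_s(h)\ge\eta^s(g(1)-g(\eta))$. Both claims follow, since $g(1)>0$ and $g(\eta)\to0$ as $\eta\to0$. □

For the converse we use spectral measures that vary slowly with the frequency. A positive $C^2$ function $v$ on $(0,\infty)$ is called *$\beta$-flat* if
$$|rv'(r)|\le\beta v(r),\qquad |r^2v''(r)|\le2\beta v(r).$$
This property is preserved by dilations and by positive mixtures. Put
$$A_v(\theta,t)=t\int_0^\infty\sin(rt)\,\varphi_\theta v\,dr,\qquad B_v(\theta,t)=-\int_0^\infty(1-\cos rt)\,\varphi_\theta'v\,dr.$$

**Lemma 2.4** *There are $\beta_0>0$, $T\geq1$ and a bounded function $\varepsilon(\beta)$, tending to $0$ as $\beta\to0$, with the following property. If $\beta\le\beta_0$ and $v$ is $\beta$-flat with $v(1)=1$, then for all $\theta$:*

(i) *$|A_v-F|\le\varepsilon(\beta)t^2$ and $|B_v-F|\le\varepsilon(\beta)\ell(t)$ for all $t$;*

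(ii) *$A_v(\theta,t)\ge\frac12|t|^{-1/2}$ for $|t|\ge T$.*

The proof is in the Appendix. We can now state the main result.

**Theorem 2.5** *For a regular distribution $\mathbb Q$ on $\mathbb R^d$, the following are equivalent.*

(a) *Some kernel is admissible for $\mathbb Q$.*

(b) *For some proper $\omega$, $\Lambda_\omega(h)>0$ for all $h\neq0$.*

(c) *For some proper $\omega$, the kernel with $\psi(x)=\int_S(1+|\theta\cdot x|^\beta)^{-1}d\omega(\theta)$ is admissible for all sufficiently small $\beta>0$.*

*The following are also equivalent.*

(a′) *Some radial kernel is admissible for $\mathbb Q$.*

(b′) *Condition (1) holds.*

(c′) *The Linnik kernel $1/(1+|x-y|^\beta)$ is admissible for all sufficiently small $\beta>0$.*

*Proof* *Step 1: necessity.* Let $K$ be admissible. We may remove the atom of $\rho$ at $0$ and normalize $\rho$ to be a probability measure. Let $\omega$ be its image under $\xi\mapsto\xi/|\xi|$. By (2), (5) and the substitution $r=\sigma|\xi|$, we have $I_0=L_\omega-L_\omega(0)$. Lemma 2.3 gives $\Lambda_\omega(h)\ge D(h,1)$.

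The function $D(\cdot,1)$ has a positive minimum on $S$ and increases along rays. By (2), it also satisfies $D(nh,1)\le n^2D(h,1)$ for $n\in\mathbb N$. Taking $n=\lceil1/|h|\rceil$ when $|h|<1$, we obtain
$$\Lambda_\omega(h)\ge c\,\ell(|h|)\quad\text{for some }c>0. \tag{6}$$
If $K$ is radial, then $\omega=\omega_0$, and (b′) follows.

In general, let $R$ be a Haar-distributed orthogonal matrix conditioned on $\|R-I\|\le\eta$. Let $\omega'$ be the law of $R\theta$, where $\theta\sim\omega$ is independent of $R$. Then $\omega'$ has a bounded density. For small $\eta$, Lemma 2.2(ii) yields
$$\Lambda_{\omega'}(h)=\mathbb E\int F(R\theta,\theta\cdot R^Th)\,d\omega\ge\mathbb E\Lambda_\omega(R^Th)-\tfrac c2\ell(|h|)\ge\tfrac c2\ell(|h|).$$
Since $|\Lambda_{\omega_0}(h)|\le C\ell(|h|)$, mixing $\omega'$ with a small multiple of $\omega_0$ gives (b).

*Step 2: flat spectra are admissible.* Let $\omega$ be proper, with $\Lambda_\omega>0$ away from $0$. Since its density is bounded,
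$$\omega\{\theta:|\theta\cdot k|\le a\}\le Ca/|k|,\qquad a>0,\ k\neq0. \tag{7}$$
By (7) and Lemma 2.2(i), $\Lambda_\omega(k)\to1$ as $|k|\to\infty$, and $\Lambda_\omega(k)\ge c|k|^2$ near $0$. Thus (6) holds.

Consider a finite spectral measure $d\rho(r\theta)=w(r)r^{-1}dr\,d\omega(\theta)$, where $w$ is $\beta$-flat and $\beta\le\beta_0$. Given $h\ne0$ and $\sigma>0$, put $k=h/\sigma$ and $v(r)=w(r/\sigma)/w(1/\sigma)$. Differentiating (2) gives
$$h\cdot\nabla_hD=w(1/\sigma)\int A_v(\theta,\theta\cdot k)\,d\omega,\qquad -\sigma\partial_\sigma D=w(1/\sigma)\int B_v(\theta,\theta\cdot k)\,d\omega.$$
The function $v$ is $\beta$-flat with $v(1)=1$ for every $\sigma$, so the following estimates are uniform in $\sigma$.

By (6) and Lemma 2.4(i), the second integral is at least $(c-\varepsilon(\beta))\ell(|k|)$. It is therefore positive for small $\beta$.

In the first integral, $A_v$ is uniformly bounded on $\{|\theta\cdot k|\le T\}$. Lemma 2.4(ii) and (7) bound this integral below by
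$$\tfrac12|k|^{-1/2}(1-C/|k|)-C/|k|.$$
This is positive for $|k|\ge k_0$, where $k_0$ does not depend on $\beta$. For $0<|k|\le k_0$, the integral is at least $c\ell(|k|)-\varepsilon(\beta)|k|^2$, which is positive for small $\beta$. Hence (A1) and (A2) hold.

*Step 3: the stated kernels have flat spectra.* For $0<\beta\le\frac12$ and $y\ge0$, we use the Stieltjes representation
$$\frac1{1+y^\beta}=\int_0^\infty\frac{m(u)}{1+y/u}\frac{du}u,\qquad m(u)=\frac{\sin\pi\beta}{\pi N(u)},\quad N(u)=u^\beta+2\cos\pi\beta+u^{-\beta}$$
(Kotz and Ostrovskii 1996). With $\partial=u\,d/du$, we have $|\partial N|\le\beta N$ and $0\le\partial^2N\le\beta^2N$. Hence $|\partial m|\le\beta m$ and $|\partial^2m|\le2\beta^2m$. As $u^2m''=\partial^2m-\partial m$, the function $m$ is $\beta$-flat.

Next, $(1+|x|)^{-1}=\mathbb E\cos(x\cdot V)$, where $V$ is an isotropic Cauchy vector multiplied by an independent standard exponential variable. Since $m(u)=m(1/u)$, the Linnik kernel has spectral measure $w(r)r^{-1}dr\,d\omega_0$ with the $\beta$-flat weight $w(r)=\mathbb E\,m(r/|V|)$. Applying the one-dimensional case to $\theta\cdot x$ gives the same form, with angular part $\omega$, for the kernel in (c).

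Step 2 now shows that (b) implies (c) and that (b′) implies (c′). The remaining implications are trivial. □

The kernels in (c) and (c′) have full spectral support, so they are characteristic. In dimension one, all six conditions amount to
$$\int_0^\infty\sin(rt)\,|\hat{\mathbb Q}(r)|^2dr>0\quad\text{for all }t>0.$$
In higher dimensions, spherical symmetry is enough, whatever the radial profile.

**Corollary 2.6** *Let $d\ge2$. Every regular spherically symmetric distribution has an admissible Linnik kernel.*

*Proof* The function $\mathbb E\log|Z+h|$ is radial, $C^2$ and subharmonic. Its Laplacian at $0$ is positive by (5). The divergence theorem gives (1). □

## 3 Decay of admissible kernels

In this section $Z$ has a density $f$ in the Schwartz class, so that $\mathbb Q$ is regular. For $0<b<d$, we say that a kernel *decays with order $b$* if $\int|\psi(x)||x|^{b-d}dx<\infty$. An integrable kernel decays with every such order. For $0\le s<d$, put
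$$\Psi_s(x)=\int_1^{|x|}r^{-s-1}dr,\qquad U_s(h)=\mathbb E\Psi_s(Z+h).$$
Thus $U_0$ is the logarithmic potential, and $U_s(h)=(1-\mathbb E|Z+h|^{-s})/s$ for $s>0$.

**Theorem 3.1** *For $0<b<d$, the following are equivalent.*

(a) *Some radial kernel that decays with order $b$ is admissible for $\mathbb Q$.*

(b) *$h\cdot\nabla U_s(h)>0$ for all $h\ne0$ and all $s\in[0,b]$.*

(c) *The kernel $(1+|x-y|^\beta)^{-1-b/\beta}$ is admissible for all sufficiently small $\beta>0$.*

*Proof* The kernels in (c) are positive definite for $\beta\le2$ (Gneiting and Schlather 2004) and decay with order $b$. So (c) implies (a).

Assume (a). The case $s=0$ of (b) is Theorem 2.5. For $0<s\le b$, put $c_s=\int_0^\infty\psi(r\theta)r^{s-1}dr$. Fubini's theorem gives
$$I_s(h)=c_s\big(\mathbb E|Z|^{-s}-\mathbb E|Z+h|^{-s}\big).$$
Letting $|h|\to\infty$ shows that $c_s>0$, because $I_s(h)>0$. Lemma 2.3 now gives (b).

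Assume (b). For the kernel in (c), viewed as a function of $r=|x|$, put $w(r)=-r\psi'(r)>0$. Then
$$\kappa(r):=\frac{rw'(r)}{w(r)}=\beta-(b+2\beta)\frac{r^\beta}{1+r^\beta}\in(-b-\beta,\beta),\qquad |r\kappa'(r)|\le\beta(b+2\beta).$$
Suppose (c) fails. Then there are $\beta_n\to0$, $\sigma_n>0$ and $k_n\ne0$ such that $h\cdot\nabla_hD\le0$ or $-\partial_\sigma D\le0$ at $(\sigma_nk_n,\sigma_n)$.

Pass to a subsequence with $\kappa_n(\sigma_n)\to-s$, where $s\in[0,b]$. Then $v_n(r)=w_n(\sigma_nr)/w_n(\sigma_n)$ tends to $r^{-s}$ locally uniformly. Fix $b'\in(b,d)$. For large $n$,
$$v_n(r)\le r^{-b'}\quad(r\le1),\qquad r^{-d}\le v_n(r)\le r^{1/2}\quad(r\ge1). \tag{8}$$

Put $\Phi_n(x)=\int_1^{|x|}v_n(r)\,dr/r$ and $g=\operatorname{div}(xf)$. By (2),
$$D(\sigma_nk,\lambda\sigma_n)/w_n(\sigma_n)=\mathbb E\Phi_n(\lambda Z+k)-\mathbb E\Phi_n(\lambda Z).$$
The density of $\lambda Z$ has derivative $-g$ at $\lambda=1$. So the two derivatives in question are positive multiples of $A_n(k_n)$ and $B_n(k_n)$, where
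$$A_n(k)=k\cdot\nabla(\Phi_n*f)(k),\qquad B_n(k)=(\Phi_n*g)(k)-(\Phi_n*g)(0).$$
We show that both functions are positive on $\mathbb R^d\setminus\{0\}$ for large $n$, which is a contradiction.

Consider first large $|k|$. By (8), the part of $\Phi_n$ in the unit ball has bounded $L^1$ norm. It therefore contributes $O(|k|^{-j})$ to $A_n(k)$ and $(\Phi_n*g)(k)$, for every $j$. The remaining part is $1$-Lipschitz, with gradient $v_n(|x|)x/|x|^2$ outside the ball. Separating the event $|Z|\le|k|/2$, whose complement has probability $O(|k|^{-j})$ for every $j$, we get
$$A_n(k)\ge c|k|^{-d}-O(|k|^{-d-1}),\qquad (\Phi_n*g)(k)=O(|k|^{-1/2}),$$
uniformly in $n$. Also $-(\Phi_n*g)(0)\to-(\Psi_s*g)(0)=\mathbb E|Z|^{-s}>0$. Hence $A_n,B_n>0$ for $|k|\ge k_0$ and large $n$, with $k_0$ independent of $n$.

On $|k|\le k_0$, dominated convergence shows that $A_n$ and $B_n$ converge in $C^2$ to
$$k\cdot\nabla U_s(k)\qquad\text{and}\qquad k\cdot\nabla U_s(k)+s\big(U_s(k)-U_s(0)\big).$$
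Both limits are positive away from $0$ by (b). Their Hessians at $0$ are positive definite, since $U_s(k)-U_s(0)$ is a positive multiple of $\int(1-\cos k\cdot\xi)\varphi(\xi)|\xi|^{s-d}d\xi$. Finally, $A_n$ and $B_n$ are even and vanish at $0$. They are therefore positive on $0<|k|\le k_0$ for large $n$. □

## 4 Gaussian mixtures

Let $X=M+G$, where $G$ is a standard Gaussian vector and $M$ is independent of $G$, with support of diameter $m\in(0,\infty)$.

**Theorem 4.1** *Let $d\ge4$.*

(i) *If $0<b\le2d/(m^2+2)-2$, there is an admissible radial kernel that decays with order $b$.*

*Suppose now that $M$ takes two values with equal probabilities.*

(ii) *If $0<b<d$ and $(1+m^2/(8d))^b\ge16$, no radial kernel that decays with order $b$ is admissible. In particular, no integrable radial kernel is admissible when $m\ge6$.*

(iii) *A Linnik kernel is admissible if $m\le8\sqrt{d-3}$. No radial kernel is admissible if $m\ge8\sqrt{d+1}$.*

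*Proof* In distribution, $Z=W+\sqrt2G$, where $W$ is symmetric and $|W|\le m$. We have
$$\nabla\Psi_s(x)=\frac1{\Gamma(1+s/2)}\int_0^\infty xe^{-u|x|^2}u^{s/2}du.$$
Gaussian integration and the substitution $\tau=u/(1+4u)$ give
$$h\cdot\nabla U_s(h)=\frac{\mathbb E\big[h\cdot(h+W)\,a_s(|h+W|^2)\big]}{\Gamma(1+s/2)},\qquad a_s(y)=\int_0^{1/4}\tau^{s/2}(1-4\tau)^{(d-s-2)/2}e^{-\tau y}d\tau. \tag{9}$$

(i) Let $0\le s\le b$, so that $s<d-2$. Integrating the derivative of $\tau^{1+s/2}(1-4\tau)^{(d-s-2)/2}e^{-\tau y}$ over $(0,\frac14)$ shows that
$$-\frac{a_s'}{a_s}\le\frac{s+2}{4(d-s-2)}\le\frac1{2m^2}.$$
Pair the values $\pm w$ of $W$, with $p=h\cdot w\ge0$. The pair contributes
$$(|h|^2+p)\,a_s(|h+w|^2)+(|h|^2-p)\,a_s(|h-w|^2).$$
This is positive if $p\le|h|^2$. It is also positive if $p>|h|^2$, because then
$$\log\frac{a_s(|h-w|^2)}{a_s(|h+w|^2)}\le\frac{2p}{m^2}\le\frac{2|h|^2}p<\log\frac{p+|h|^2}{p-|h|^2}.$$
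Theorem 3.1 applies.

From now on, $W$ equals $0,w,-w$ with probabilities $\frac12,\frac14,\frac14$, where $|w|=m$.

(ii) The same substitution shows that $\mathbb E|x+\sqrt2G|^{-b}$ is proportional to $R(|x|)=\mathbb Ee^{-|x|^2B/4}$, where $B\sim\mathrm{Beta}(b/2,(d-b)/2)$. If $Y\sim\mathrm{Gamma}(d/2)$ is independent of $B$, then $BY\sim\mathrm{Gamma}(b/2)$. Jensen's inequality gives
$$R(m/2)\le\mathbb Ee^{-m^2BY/(8d)}=(1+m^2/(8d))^{-b/2}\le\tfrac14.$$
Thus $\mathbb ER(|W+h|)$ is at most $\frac14$ at $h=w/2$, and exceeds $\frac14$ at $h=w$. So Theorem 3.1(b) fails. If $m\ge6$, then $(1+m^2/(8d))^d\ge(1+36/32)^4>16$, and the argument applies with $b$ close to $d$.

(iii) Put $q=1/a_0$ and $c=2d-4$. We claim that
$$c+y\le q(y)\le2d+y,\qquad 0\le q'(y)\le1. \tag{10}$$
Write $a_0(y)=\int_0^\infty j(\tau)d\tau$ with $j(\tau)=(1-4\tau)_+^{d/2-1}e^{-\tau y}$. The bounds on $q$ follow from $j\le e^{-(c+y)\tau}$ and $-((1-4\tau)j)'\le(2d+y)j$. Since $j(\tau+\tau')\le j(\tau)j(\tau')$, we also have $0\le-a_0'=\iint j(\tau+\tau')\,d\tau\,d\tau'\le a_0^2$. This proves (10).

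Put $p=h\cdot w$ and $q_\pm=q(|h\pm w|^2)$. By (9),
$$4\,h\cdot\nabla U_0(h)=\frac{2|h|^2}{q(|h|^2)}+\frac{|h|^2(q_++q_-)-p(q_+-q_-)}{q_+q_-}. \tag{11}$$

Suppose $m^2\le64(d-3)$, and let $z=m^2-c-|h|^2$. By (10) and $p^2\le|h|^2m^2$, the last numerator is at least $-2|h|^2z$. So (11) is positive if $z\le0$. If $z>0$, use
$$q_+q_-\ge z^2+4cm^2,\qquad q(|h|^2)\le m^2+4-z.$$
It then suffices that $2z^2-(m^2+4)z+4cm^2>0$. Here $m^2>c\ge4$, so
$$(m^2+4)^2\le m^2(m^2+12)<32cm^2,$$
and the discriminant is negative. Thus (1) holds.

Suppose instead that $m^2\ge64(d+1)$. Put $V=\frac34m^2$, $x=\sqrt{V-2d}$, $h=xw/m$ and $J(r)=r/(2d+r^2)$. For $r\ge x$, (10) gives $q(r^2)\ge(1-4/V)(2d+r^2)$. Therefore, by (9) and (10),
$$\begin{aligned}\Big(1-\frac4V\Big)\frac{4\,h\cdot\nabla U_0(h)}x&\le2J(x)+J(m+x)-\Big(1-\frac4V\Big)J(m-x)\\&=\frac4V\Big(J(m-x)-x\,\frac{m^2-64d}{m^2+128d}\Big).\end{aligned}$$
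The equality uses $J(x)=x/V$ and $J(m+x)-J(m-x)=-8x/(m^2+128d)$. We have $J<d^{-1/2}$ and $x>6\sqrt d$, and the last fraction is at least $1/(3d+1)$. Hence the right side is negative and (1) fails. Theorem 2.5 completes the proof. □

The second statement of (ii) covers the Gaussian, Laplace, Matérn and Wendland kernels. For $1\ll m\ll\sqrt d$, parts (i) and (ii) show that the largest attainable order of decay for the two-component mixture is comparable to $d/m^2$.

## 5 Log-concave distributions and unbounded kernels

We turn to the two extremes. For log-concave distributions, with no symmetry assumed, the rate of decay plays no role.

**Theorem 5.1** *Let $\psi(x)=\int e^{-u|x|^2}d\nu(u)$, where $\nu$ is a nonzero finite positive measure on $(0,\infty)$. This kernel is admissible for every distribution with a log-concave density.*

*Proof* By scaling and linearity, we may take $\psi(x)=e^{-|x|^2/2}$. We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. The density $g$ of $\sigma Z$ and the function $U=g*\psi$ are even and log-concave. Hence $U$ is nonincreasing along rays, as in Anderson (1955). Being real analytic and nonconstant on each ray, it is strictly decreasing. This is (A1).

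For (A2), note that $-\sigma\partial_\sigma D(h,\sigma)=H(0)-H(h)$, where
$$H(h)=\int y\cdot(y-h)\,g(y)\psi(y-h)\,dy.$$
The barycenter of $g(y)\psi(y-h)\,dy$ is $\bar y=\nabla(\log U(h)+|h|^2/2)$. It vanishes at $h=0$. Its Jacobian is a covariance matrix, and is at most $I$ because $U$ is log-concave. Thus $\bar y=Ah$ with $0\le A\le I$, so $\bar y\cdot(\bar y-h)\le0$. It follows that
$$H(h)\le\sum_{i=1}^d\int(y_i-\bar y_i)^2g(y)\psi(y-h)\,dy.$$

We bound each term by a splitting device that goes back to Hadwiger's (1956) work on moments of inertia. The function
$$N(h,c)=\int(y_i-c)_+^2\,g(y)\psi(y-h)\,dy$$
is log-concave in $(h,c)$. By the intermediate value theorem, choose $c$ with $N(h,c)=N(-h,-c)$. The $i$th term is at most
$$\int(y_i-c)^2g(y)\psi(y-h)\,dy=N(h,c)+N(-h,-c)\le2N(0,0)=\int y_i^2g\psi\,dy.$$
Summing gives $H(h)\le H(0)$. So $D(h,\cdot)$ is nonincreasing. It is positive and real analytic, and tends to $0$ at infinity. Hence it is strictly decreasing. □

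When (1) fails, one can use unbounded kernels. Let $K$ be a continuous reproducing kernel with
$$K(x,x)+K(y,y)-2K(x,y)=2\chi(|x-y|).$$
For compactly supported $\mathbb Q$, we then have $D(h,\sigma)=\mathbb E\chi(|\sigma Z+h|)-\mathbb E\chi(|\sigma Z|)$ (see Sejdinovic et al. 2013).

**Theorem 5.2** *The non-strict versions of (A1) and (A2) hold for every compactly supported $\mathbb Q$ if and only if $\chi$ has a concave derivative on $(0,\infty)$.*

*Proof* Take $\mathbb Q$ uniform on $\{0,e\}$ with $|e|=1$. For $\sigma>t>0$,
$$4D(te,\sigma)=2\chi(t)+\chi(\sigma+t)+\chi(\sigma-t)-2\chi(\sigma).$$
If this is nonincreasing in $\sigma$ for every $t$, then $\chi'''\le0$ as a distribution. So $\chi'$ is a concave function.

Conversely, let $\chi'$ be concave. Since $\chi\ge0=\chi(0)$, the derivative is nondecreasing and nonnegative. Hence $D$ is even and convex in $h$, which gives (A1).

Moreover, $\chi'$ is a positive mixture of the functions $\min(r,a)$ and their limiting cases $1$ and $r$. It suffices to prove (A2) for $\chi'(r)=\min(r,a)$. Put $\lambda(x)=\min(1,a/|x|)$. By the symmetry of $Z$, we need
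$$\lambda(x+h)\,x\cdot(x+h)+\lambda(x-h)\,x\cdot(x-h)\le2\lambda(x)|x|^2.$$
If $|x|\ge a$, each term on the left is at most $a|x|=\lambda(x)|x|^2$. If $|x|<a$, we may assume $x\cdot h\ge0$. Then $\lambda(x+h)\le\lambda(x-h)\le1$, so the left side is at most $2\lambda(x-h)|x|^2\le2|x|^2$. □

A nonzero $\chi$ of this kind grows at least linearly, so the energy distance $\chi(r)=r$ has the slowest possible growth. The same class of functions occurs in the quadruple inequalities of Schötz (2023).

## 6 Conclusion

Admissibility extends well beyond unimodal distributions. For a regular distribution, the existence of an admissible translation-invariant kernel is decided by a logarithmic potential, and one explicit family of kernels succeeds whenever any kernel does. Riesz potentials then prescribe how heavy the tail of a radial kernel must be. Our arguments give no sharp value for the exponent $\beta$, and Theorem 2.5 does not cover distributions that fail to be regular.

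## Appendix

We prove Lemma 2.4. Let $\beta\le\delta/2$ and $M(r)=\max(r,1/r)$. Flatness and $v(1)=1$ give $M^{-\beta}\le v\le M^\beta$, and so $|v-1|\le M^\beta-1$. Integration by parts gives $B_v-A_v=\int(1-\cos rt)\varphi_\theta v'\,dr$. Therefore
$$|A_v-F|\le t^2\int r\varphi_\theta(M^\beta-1)\,dr,\qquad |B_v-A_v|\le\beta t^2\int r\varphi_\theta M^\beta dr,$$
$$|B_v-F|\le2\int|\varphi_\theta'|(M^\beta-1)\,dr.$$
Part (i) follows from (3) and dominated convergence.

For (ii), we may take $t\ge1$, as $A_v$ is even in $t$. The function $\tilde v(u)=v(u/t)/v(1/t)$ is $\beta$-flat with $\tilde v(1)=1$. Put $p(u)=\varphi_\theta(u/t)\tilde v(u)$. Two integrations by parts on $(\pi,\infty)$ give
$$\frac{A_v(\theta,t)}{v(1/t)}=\int_0^\infty p(u)\sin u\,du=\int_0^\pi p(u)\sin u\,du-p(\pi)-\int_\pi^\infty p''(u)\sin u\,du.$$
As $t\to\infty$ and $\beta\to0$, the first two terms on the right tend together to $2-1=1$, uniformly in $\theta$ and $v$. Since $r|\varphi_\theta'(r)|\le C$, for $u\ge\pi$ we have
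$$|p''(u)|\le t^{-2}|\varphi_\theta''(u/t)|\,u^\beta+C\beta u^{-3/2}.$$
By (3), the last integral is $O(t^{-1/2}+\beta)$. For large $t$ and small $\beta$, it follows that $A_v\ge\frac12v(1/t)\ge\frac12t^{-1/2}$. □
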